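# Spectral gap of Monte-Carlo sampling with non-local collective variable updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-local proposal for a collective variable (CV) can be turned into a move of the whole system by steered Langevin dynamics. Schönle, Carbone, Gabrié, Lelièvre and Stoltz proved that the resulting Markov chain is reversible. We strengthen this result to two-sided bounds on the spectral gap of the time-discrete algorithm. The gap never exceeds that of the ideal chain which knows the free energy. For non-linear CVs with compact connected level sets, damped steering with $K$ steps recovers a fraction $1-O(K^{-1/6}\log^9K)$ of the ideal gap, uniformly over all free energy profiles and all proposals. Hamiltonian steering recovers a positive fraction, which in general cannot be brought close to one. We also show that friction imposes a diffusive cost for every potential and schedule. On the Gaussian tunnel in dimension $d$ with mode distance $b$, overdamped steering needs $\Omega(db^2)$ force evaluations per relaxation time, whereas $O(\sqrt d\log^2(bd))$ suffice for Hamiltonian steering.

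## I. Introduction

Markov chains built on local moves equilibrate slowly when the target distribution has several well-separated modes. Often these modes can be told apart by a collective variable (CV), for which good non-local proposals can be designed or learned [1,2]. To use such a proposal, one drags the system to the proposed CV value and accepts the outcome according to the work performed. This idea has appeared in physics and statistics under several names [3–7].

Schönle, Carbone, Gabrié, Lelièvre and Stoltz [8] developed it for non-linear CVs and underdamped Langevin dynamics. Their main result, Theorem II.3 of Ref. [8], states that the chain is reversible. It is proved under the hypothesis that the forward and backward constrained steps invert each other. Irreducibility is left open in Refs. [7,8], and no convergence rate is given. The large advantage of Hamiltonian over overdamped steering reported in Ref. [8] is a numerical observation.

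The natural benchmark is the *ideal chain*: Metropolis–Hastings in CV space with the exact free energy. Such chains are known to dominate versions that estimate the acceptance ratio [9,10]. In the other direction, Vandecasteele and Samaey [11] recover the ideal rate when the conditional measures can be sampled exactly, and Andrieu and Vihola [9] obtain a gap for pseudo-marginal chains with bounded weights. Neither condition holds for steering. Recent analyses of annealing control the work when it is used to estimate normalizing constants [12,13]. For moves along diffusion paths, Ref. [14] bounds the gap of an idealized kernel and the acceptance rate of its discretization. We are not aware of a lower bound on the gap of the algorithm of Ref. [8].

In this article, we compare that algorithm with the ideal chain from both sides, with constants that do not depend on free energy barriers or on the proposal. With friction, the ratio of the two gaps tends to one under slow driving. We then show that neither kind of steering dominates the other. Removing the friction can reduce the cost exponentially, but it can also leave a loss that no schedule repairs.

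The algorithm and the general results are stated in Section II. Section III treats two examples, and Section IV concludes. The proofs of the theorems are in Appendices A to D.

## II. Sampling with steered collective variable updates

### A. Target distribution and ideal chain

Let $\nu(dq)=e^{-V(q)}dq$ be a probability measure on an open subset $\Omega$ of $\mathbb R^d$ or of a flat torus. The potential $V$ is measurable and may take the value $+\infty$. The CV $\xi:\Omega\to\mathbb R^\ell$ is $C^1$, its Gram matrix $G=\nabla\xi^\top\nabla\xi$ is invertible, and $n=d-\ell\ge1$.

We write $\sigma_z$ for the surface measure on $\Sigma(z)=\{\xi=z\}$, and $\Pi_q$ for the orthogonal projection onto $T_q=\ker\nabla\xi(q)^\top$. With the Fixman-corrected energy $\widetilde V=V+\frac12\log\det G$, the co-area formula gives $\nu(dq)=\nu_{\rm CV}(z)\,dz\,\nu_z(dq)$, where
$$\nu_{\rm CV}(z)=\int e^{-\widetilde V}d\sigma_z,\qquad \nu_z=\frac{e^{-\widetilde V}\sigma_z}{\nu_{\rm CV}(z)}.$$

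The Dirichlet form and the spectral gap of a $\nu$-reversible kernel $P$ are
$$\mathcal E_P(\varphi)=\frac12\iint(\varphi(q)-\varphi(q'))^2\,\nu(dq)P(q,dq'),\qquad \operatorname{Gap}(P)=\inf_\varphi\frac{\mathcal E_P(\varphi)}{\operatorname{Var}_\nu\varphi}.$$
Trajectory averages of $\varphi$ have asymptotic variance at most $2\operatorname{Var}_\nu\varphi/\operatorname{Gap}(P)$.

Fix a proposal density $\rho(z,z')$. The ideal chain $P_{\rm CV}$ is the Metropolis–Hastings chain with proposal $\rho$ and target $\nu_{\rm CV}$. Running it would require the free energy $-\log\nu_{\rm CV}$.

### B. The algorithm

The ingredients, all measurable, are the following:

- a time step $h>0$ and a force field $F:\Omega\to\mathbb R^d$;
- symmetric operators $A(q)$ on $T_q$ with $0\le A\le\mathrm{Id}$, which describe the thermostat;
- for each pair $(z,z')$, a schedule $z=z_0,z_1,\dots,z_K=z'$ with $K=K(z,z')\ge1$, which is reversed when $z$ and $z'$ are exchanged.

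Define
$$\mathfrak p(q,q')=\Pi_q\Big(\frac{q'-q}{h}-\frac h2F(q)\Big).\tag{II.1}$$
A RATTLE step from $(q,p)$, with $p\in T_q$, to the level $y'$ finds $q'\in\Sigma(y')$ such that $\mathfrak p(q,q')=p$, and sets $p'=-\mathfrak p(q',q)$. A solver $S(q,p,y')$ returns one such $q'$ or reports a failure. On the torus, it only returns points within the injectivity radius, and $q'-q$ is the shortest displacement. The step *succeeds* if a point $q'$ is returned and $S(q',-p',\xi(q))=q$. This is the reverse check of Refs. [15,16]. Arithmetic is assumed exact.

One iteration from $q_0\in\Sigma(z)$ uses independent standard Gaussian vectors $\mathcal G_k\in\mathbb R^d$.

**Step 1.** Draw $z'\sim\rho(z,\cdot)$.

**Step 2.** Set $p_0^+=\Pi_{q_0}\mathcal G_0$. For $k=1,\dots,K$, make a RATTLE step from $(q_{k-1},p_{k-1}^+)$ to the level $z_k$, call the result $(q_k,p_k^-)$, and set
$$p_k^+=A(q_k)p_k^-+(\mathrm{Id}-A(q_k)^2)^{1/2}\,\Pi_{q_k}\mathcal G_k.$$
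The work is
$$\mathcal W=\widetilde V(q_K)-\widetilde V(q_0)+\mathcal K,\qquad \mathcal K=\frac12\sum_{k=0}^{K-1}\big(|p_{k+1}^-|^2-|p_k^+|^2\big).$$

**Step 3.** If all steps succeeded, move to $q_K$ with probability $1\wedge\big(e^{-\mathcal W}\rho(z',z)/\rho(z,z')\big)$. In every other case, stay at $q_0$.

We denote the resulting kernel by $P$.

*Remark II.1.* For $F=-\nabla\widetilde V$, this is the algorithm of Ref. [8] whenever the inversion hypothesis made there holds. Mass and temperature are removed by rescaling, and consecutive thermostat half-steps are merged. The momentum normal to $T_q$ is absorbed by the Lagrange multipliers. Its kinetic energy telescopes in the work and vanishes at both ends. For a scalar mass, the normalized parameters $\alpha_1,\alpha_2$ of Ref. [8] correspond to
$$h^2=\alpha_2,\qquad A=a\,\mathrm{Id},\qquad a=\Big(\frac{1-\alpha_1}{1+\alpha_1}\Big)^2.\tag{II.2}$$
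Hamiltonian steering is $\alpha_1=0$ and overdamped steering is $\alpha_1=1$. The solver may also depend on $(z,z',k)$, for instance through a velocity schedule. The check then uses the solver of the matching step of the reversed schedule.

### C. Reversibility and spectral gap of the algorithm

The lower bounds on the gap use four assumptions.

- **(H1)** The CV is smooth. There is a compact convex set $\mathcal Z\subset\mathbb R^\ell$ such that $\xi^{-1}(\mathcal Z)$ is compact and each $\Sigma(z)$, $z\in\mathcal Z$, is non-empty and connected.
- **(H2)** $\widetilde V=U+\Phi\circ\xi$ and $F=-\nabla U$. Here $U$ is smooth, and $\Phi:\mathbb R^\ell\to\mathbb R\cup\{+\infty\}$ is any measurable function that is infinite outside $\mathcal Z$.
- **(H3)** $K$ is constant and $z_k=z+f(k/K)(z'-z)$, where $f:[0,1]\to[0,1]$ is Lipschitz, $f(0)=0$ and $f(1-s)=1-f(s)$.
- **(H4)** There is $\delta>0$, independent of $h$, such that $S(q,\mathfrak p(q,q'),\xi(q'))=q'$ for all $q,q'\in\xi^{-1}(\mathcal Z)$ with $|q-q'|<\delta$.

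Only $\Pi_qF$ enters (II.1), so for smooth $\Phi$ the force in (H2) is equivalent to $-\nabla\widetilde V$. Varying $\Phi$ produces every free energy profile on $\mathcal Z$, including infinite barriers. Assumption (H4) holds for Newton's method started from the tangential displacement, by its local convergence.

Our main result is the following.

**Theorem II.2.**

**(i)** *For every $h$, $F$, $A$, schedule and solver, $P$ is reversible with respect to $\nu$, and*
$$\operatorname{Gap}(P)\le\operatorname{Gap}(P_{\rm CV}).$$

*Assume now (H1)–(H4). None of the constants below depends on $\Phi$ or $\rho$.*

**(ii)** *Suppose that $A\equiv\mathrm{Id}$ or that $\sup_q\|A(q)\|\le a<1$. There are $K_0$ and $h_0>0$ such that, for $K\ge K_0$ and $h\le h_0$, some $c=c(h,K)>0$ satisfies*
$$\operatorname{Gap}(P)\ge c\operatorname{Gap}(P_{\rm CV}).$$
*The chain is $\nu$-irreducible if $\rho>0$. If $\rho(z,z')=\rho(z')$ and $\nu_{\rm CV}\le w\rho$, then for every $q$ with $V(q)<\infty$,*
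$$\|P^j(q,\cdot)-\nu\|_{\rm TV}\le(1-c/w)^j.$$

**(iii)** *Suppose that $\sup_q\|A(q)\|\le a<1$. There are $C$ and $h_1>0$, depending only on $\xi,\mathcal Z,U,f,\delta,a$, such that for $h\le h_1$ and $K\le h^{-3}$,*
$$\Big(1-\frac{C\,|\log h|^9}{\sqrt{Kh^2}}\Big)\operatorname{Gap}(P_{\rm CV})\le\operatorname{Gap}(P)\le\operatorname{Gap}(P_{\rm CV}).$$
*In particular, the relative loss is $O(K^{-1/6}\log^9K)$ for $h=K^{-1/3}$.*

Part (i) contains the theorem of Ref. [8]. Its proof in Appendix A adapts Refs. [15–17] to the present setting. As in hybrid Monte Carlo [18], the force need not derive from the energy used in the acceptance test, so exactness requires the Fixman term only at the two endpoints.

Parts (ii) and (iii) are the main new statements and are proved in Appendix B. Part (iii) covers every fixed $\alpha_1>0$. Section III B shows that it is false for $\alpha_1=0$.

### D. The cost of friction

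Let $\overline K=\iint K(z,z')\,\nu_{\rm CV}(z)\rho(z,z')\,dz\,dz'$. Each RATTLE step takes one new force evaluation, so we measure the cost of one relaxation time by
$$\mathcal C=\overline K/\operatorname{Gap}(P).$$
The next result, proved in Appendix C, needs none of (H1)–(H4).

**Theorem II.3.** *Let $\Omega\subset\mathbb R^d$, and let $A$ be given by (II.2) with $\alpha_1>0$. Let $e$ be a unit vector with $\nabla\xi^\top e\equiv0$, and assume that $\psi(q)=e\cdot\big(q+\frac{h^2}{4}F(q)\big)$ lies in $L^2(\nu)$. Then, for every proposal and schedule,*
$$\mathcal C\ge\frac{4\alpha_1}{1+\alpha_1^2}\,\frac{\operatorname{Var}_\nu\psi}{h^2}.$$

The function $\psi$ is a coordinate that the CV ignores, up to a correction of order $h^2$. If the modes differ by a distance $D$ in this coordinate, damped steering costs at least of order $(D/h)^2$ at fixed $\alpha_1$. This is the cost of a random walk over that distance.

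## III. Examples

### A. Gaussian tunnel

Let $q=(z,x)\in\mathbb R^\ell\times\mathbb R^n$ and $\xi(q)=z$. The marginal $\nu_{\rm CV}$ is arbitrary, $\nu_z=\mathcal N(\mathsf m(z),\mathsf C)$, and the force on $x$ is $-\mathsf C^{-1}(x-\mathsf m(z))$. RATTLE is then the explicit Verlet scheme. Let $\omega_1^2\le\dots\le\omega_n^2$ be the eigenvalues of $\mathsf C^{-1}$. Assume that, for some $D,\lambda>0$, the derivatives of $\mathsf m$ satisfy
$$\sup_z\|\nabla^j\mathsf m(z)\|\le D\,j!\,\lambda^{-j}\qquad(j\ge1).$$

Put $h_*=(\operatorname{tr}\mathsf C^{-1})^{-1/2}$. For a pair $(z,z')$, set
$$\Lambda=1+\frac{|z-z'|}{\lambda},\qquad r=9+\Big\lceil\log_2\Big(1+\frac{n^{3/2}\Lambda D}{h_*}\Big)\Big\rceil,\qquad K=\Big\lceil\frac{128\,r^2\Lambda}{h_*\omega_1}\Big\rceil.\tag{III.1}$$
Use the schedule $z_k=z+f_r(k/K)(z'-z)$, where $f_r$ is the distribution function of the mean of $r$ independent uniform variables on $[0,1]$. At each iteration, draw $h$ uniformly in $[h_*/2,h_*]$. This is the usual remedy for resonances [19], and it preserves Theorem II.2(i) by averaging.

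**Theorem III.1.** *With these choices and $A\equiv\mathrm{Id}$, for all $\nu_{\rm CV}$ and $\rho$,*
$$\operatorname{Gap}(P)\ge\tfrac1{256}\operatorname{Gap}(P_{\rm CV}).$$

The proof is in Appendix D. The displacement scale $D$ of the conditional mean enters $K$ only through a squared logarithm.

In the tunnel of Refs. [7,8], one has $\ell=1$ and $\mathsf m(z)=\frac b2\cos(\pi z/b)(1,\dots,1)^\top$, and the eigenvalues of $\mathsf C$ range from $1/4$ to $25$. The marginal is $0.3\,\mathcal N(0,1)+0.7\,\mathcal N(b,1)$, and $\rho$ is the same mixture with equal weights. The Verlet scheme is unstable for $h>1$.

**Corollary III.2.** *For this model with $b\ge10$, the Hamiltonian algorithm above has*
$$\mathcal C=O\big(\sqrt d\,\log^2(bd)\big).$$
*For $\alpha_1\in(0,1]$, every fixed time step, proposal and schedule gives*
$$\mathcal C\ge\frac38\,\frac{\alpha_1(d-1)b^2}{h^2}.$$
*With an independently drawn time step $h\le1$, one still has $\mathcal C\ge\alpha_1(d-1)b^2/600$.*

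### B. Concentric spheres

Let $\xi(q)=|q|$ on $\mathbb R^d\setminus\{0\}$, with $d\ge2$, $\mathcal Z=[1,5]$ and $U=0$. Choose $\Phi$ so that $\nu_{\rm CV}$ is uniform on $[1,2]\cup[4,5]$, and take $\rho=\nu_{\rm CV}$. Then $\operatorname{Gap}(P_{\rm CV})=1$, and by Theorem II.2(iii) damped steering approaches this value.

**Proposition III.3.** *If $A\equiv\mathrm{Id}$, then $\operatorname{Gap}(P)\le(4/5)^{n/2}$ for every time step and schedule.*

*Proof.* If $\vartheta$ is the angle between $q$ and $q'$, then (II.1) gives $h|p|=|q'|\sin\vartheta$ and $h|p'|=|q|\sin\vartheta$. The product $|q||p|$ is therefore conserved. With $t=z/z'$, the acceptance probability of a successful path is $1\wedge e^{-\mathcal D}$, where
$$\mathcal D=-n\log t+\tfrac12(t^2-1)|p_0^+|^2.$$
Its mean is at most $\mathbb E\,e^{-\mathcal D/2}=(2t/(1+t^2))^{n/2}$. This is at most $(4/5)^{n/2}$ when $z$ and $z'$ lie in different intervals. The indicator of $\{|q|\le2\}$ thus has Dirichlet form at most $\frac14(4/5)^{n/2}$, and its variance is $\frac14$. ∎

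In this example, the first RATTLE step has no solution when $h|p_0^+|>z_1$. This event has positive probability for every $h$, so a small time step alone does not ensure the inversion hypothesis of Ref. [8].

## IV. Conclusion and outlook

Under (H1)–(H4), the steered sampler inherits the spectral gap of the ideal chain, whatever the free energy barriers. With friction and slow driving, it inherits almost all of it. Friction helps when the conditional measures change in volume, as for the spheres, since heat must then be exchanged. It is costly when they are translated, as in the tunnel.

Some questions remain open. The constants in Theorem II.2 depend on the dimension and on the conditional measures in a way that we have not tracked, and we do not claim that the exponent $1/6$ is optimal. Part (iii) keeps the damping per step fixed, so it does not cover a fixed physical friction as $h\to0$. Finally, the Hamiltonian speed-up is proved only for Gaussian conditional measures with a common covariance.

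## References

1. S. Tamagnone, A. Laio, and M. Gabrié, J. Chem. Theory Comput. **20**, 7796 (2024).
2. M. Gabrié, "Leveraging generative models to assist Monte Carlo sampling," arXiv:2608.07648.
3. M. Athènes, Phys. Rev. E **66**, 046705 (2002).
4. R. M. Neal, "Taking bigger Metropolis steps by dragging fast variables," arXiv:math/0502099.
5. J. P. Nilmeier, G. E. Crooks, D. D. L. Minh, and J. D. Chodera, Proc. Natl. Acad. Sci. USA **108**, E1009 (2011).
6. G. Karagiannis and C. Andrieu, J. Comput. Graph. Stat. **22**, 623 (2013).
7. C. Schönle, M. Gabrié, T. Lelièvre, and G. Stoltz, "Sampling metastable systems using collective variables and Jarzynski–Crooks paths," arXiv:2405.18160.
8. C. Schönle, D. Carbone, M. Gabrié, T. Lelièvre, and G. Stoltz, "Efficient Monte-Carlo sampling of metastable systems using non-local collective variable updates," arXiv:2512.16812.
9. C. Andrieu and M. Vihola, Ann. Appl. Probab. **25**, 1030 (2015).
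10. C. Andrieu, A. Doucet, S. Yıldırım, and N. Chopin, "On the utility of Metropolis–Hastings with asymmetric acceptance ratio," arXiv:1803.09527.
11. H. Vandecasteele and G. Samaey, arXiv:2002.09324.
12. W. Guo, M. Tao, and Y. Chen, arXiv:2502.04575.
13. A. R. Patel, T. Campbell, and A. Bouchard-Côté, arXiv:2612.40430.
14. H. Chen, S. Liu, and J. Yang, "Markov chain Monte Carlo with diffusion paths," arXiv:2607.11631.
15. E. Zappa, M. Holmes-Cerfon, and J. Goodman, Commun. Pure Appl. Math. **71**, 2609 (2018).
16. T. Lelièvre, M. Rousset, and G. Stoltz, Numer. Math. **143**, 379 (2019).
17. T. Lelièvre, M. Rousset, and G. Stoltz, Math. Comp. **81**, 2071 (2012).
18. S. Duane, A. D. Kennedy, B. J. Pendleton, and D. Roweth, Phys. Lett. B **195**, 216 (1987).
19. P. B. Mackenzie, Phys. Lett. B **226**, 369 (1989).
20. G. Lebeau and L. Michel, Ann. Probab. **38**, 277 (2010).
21. E. Cancès, F. Legoll, and G. Stoltz, ESAIM: M2AN **41**, 351 (2007).
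22. C. Hartmann, J. Stat. Phys. **130**, 687 (2008).
23. A. Durmus, É. Moulines, and E. Saksman, Ann. Statist. **48**, 3545 (2020).
24. J. Dolbeault, C. Mouhot, and C. Schmeiser, Trans. Amer. Math. Soc. **367**, 3807 (2015).
25. T. J. Lyons and W. Zheng, Astérisque **157–158**, 249 (1988).
26. R. M. Kulsrud, Phys. Rev. **106**, 205 (1957).
27. L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983), Sec. 1.3.

## Appendix A: Proof of the reversibility of the algorithm

### 1. One RATTLE step

Let $J(q,q')=|\det(E_q^\top E_{q'})|\le1$, where the columns of $E_q$ form an orthonormal basis of $T_q$. The symmetry of $J$ is the Jacobian cancellation used in Ref. [15].

**Lemma A.1.** *The successful step from level $y$ to level $y'$, followed by a momentum flip, is a bijection onto the success set of the reverse step. Its inverse is the reverse step followed by a flip. On these sets, it maps $\sigma_y(dq)\,dp$ to $\sigma_{y'}(dq')\,dp'$.*

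*Proof.* Let $\mathcal S$ be the set of $(q,q')\in\Sigma(y)\times\Sigma(y')$ such that $S(q,\mathfrak p(q,q'),y')=q'$ and $S(q',\mathfrak p(q',q),y)=q$. The map $(q,q')\mapsto(q,\mathfrak p(q,q'))$ is a bijection from $\mathcal S$ onto the forward success set. For fixed $q$, the differential of $\mathfrak p(q,\cdot)$ is $h^{-1}\Pi_q$ restricted to $T_{q'}$. The area formula therefore gives
$$dp=h^{-n}J(q,q')\,\sigma_{y'}(dq')\tag{A.1}$$
on the successful momenta. Hence $\sigma_y(dq)\,dp$ on the forward success set corresponds to $h^{-n}J\,\sigma_y\otimes\sigma_{y'}$ on $\mathcal S$. The same argument applies to $(q,q')\mapsto(q',\mathfrak p(q',q))=(q',-p')$ and yields the same measure on $\mathcal S$. ∎

### 2. Jarzynski–Crooks equality

A path $\omega$ consists of the positions $q_k$ and the momenta $p_0^+,p_1^\pm,\dots,p_{K-1}^\pm,p_K^-$. Its reversal $\Theta\omega$ replaces $q_k$ by $q_{K-k}$ and $p_k^\pm$ by $-p_{K-k}^\mp$. Note that $\mathcal K\circ\Theta=-\mathcal K$. Let $\mathbf F_{z,z'}$ be the measure on successful paths generated by Step 2 when $q_0$ is distributed according to $\sigma_z$.

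**Lemma A.2.** *The image of $e^{-\mathcal K}\mathbf F_{z,z'}$ under $\Theta$ is $\mathbf F_{z',z}$.*

*Proof.* On the level $y$, let $\mathfrak m_y$ be $\sigma_y(dq)$ times the standard Gaussian law on $T_q$. This measure is invariant under the flip. Each elementary move $Q$ in Step 2, from a level $y$ to a level $y'$, satisfies
$$\mathfrak m_y(dx)\,Q(x,dx')\,e^{-\Delta}=\mathfrak m_{y'}(dx')\,\widehat Q(x',dx),$$
where $\widehat Q$ is the reverse move conjugated by the flip. For a RATTLE step this is Lemma A.1, with $\Delta=(|p'|^2-|p|^2)/2$. For the thermostat it holds with $\Delta=0$, because $(p^-,p^+)$ is then a centered Gaussian pair with identity covariances and symmetric cross-covariance $A$. Applying the identity to the $2K-1$ moves in turn proves the lemma. ∎

### 3. Proof of Theorem II.2(i)

When $q_0\sim\nu$, the accepted moves are distributed according to
$$\mathbf A=\min\Big\{\rho(z,z')e^{-\widetilde V(q_0)},\ \rho(z',z)e^{-\widetilde V(q_K)-\mathcal K}\Big\}\,\mathbf F_{z,z'}(d\omega)\,dz\,dz'.$$
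By Lemma A.2, $\mathbf A$ is invariant under $(z,z',\omega)\mapsto(z',z,\Theta\omega)$. This map exchanges $q_0$ and $q_K$, which proves reversibility.

The $(z,z')$-marginal of $\mathbf A$ is symmetric and is bounded by $\nu_{\rm CV}(z)\rho(z,z')$. It is therefore bounded by
$$M(z,z')=\min\{\nu_{\rm CV}(z)\rho(z,z'),\ \nu_{\rm CV}(z')\rho(z',z)\},$$
which is the density of accepted moves of the ideal chain. Thus $\mathcal E_P(g\circ\xi)\le\mathcal E_{P_{\rm CV}}(g)$ for all $g$, and the bound on the gap follows. ∎

## Appendix B: Proof of the lower bounds on the spectral gap

We first reduce the problem to one pair of level sets and collect some geometric facts. We then prove parts (ii) and (iii) of Theorem II.2.

### 1. Comparison with the ideal chain

Let $z,z'$ be such that $\nu_{\rm CV}$ is positive and finite at both points. Identify $\nu_z$ with its density relative to $\sigma_z$, and define the dissipated work
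$$\mathcal D=\log\frac{\nu_z(q_0)}{\nu_{z'}(q_K)}+\mathcal K,$$
with $\mathcal D=+\infty$ after a failure. Set
$$\Gamma_{z,z'}(q,dq')=\mathbb E\big[(1\wedge e^{-\mathcal D})\,\mathbf 1_{q_K\in dq'}\,\big|\,q_0=q\big].$$
Under (H2), neither $\nu_z$ nor $\mathcal D$ involves $\Phi$. This is the reason for the uniformity in the free energy.

Lemma A.2 gives
$$\nu_z(dq)\,\Gamma_{z,z'}(q,dq')=\nu_{z'}(dq')\,\Gamma_{z',z}(q',dq).\tag{B.1}$$
The ratio in Step 3 is the ideal Metropolis–Hastings ratio times $e^{-\mathcal D}$. Since $1\wedge st\ge(1\wedge s)(1\wedge t)$, we have for $q\in\Sigma(z)$
$$P(q,\cdot)\ge\int\frac{M(z,z')}{\nu_{\rm CV}(z)}\,\Gamma_{z,z'}(q,\cdot)\,dz'.\tag{B.2}$$

**Lemma B.1.** *Suppose that for all such $z,z'$ and all $\varphi\in L^2(\nu_z)\cap L^2(\nu_{z'})$,*
$$\iint(\varphi(q)-\varphi(q'))^2\,\nu_z(dq)\Gamma_{z,z'}(q,dq')\ge c\iint(\varphi(q)-\varphi(q'))^2\,\nu_z(dq)\nu_{z'}(dq').\tag{B.3}$$
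*Then $\operatorname{Gap}(P)\ge c\operatorname{Gap}(P_{\rm CV})$. If $|\Gamma_{z,z'}(q,\cdot)-\nu_{z'}|$ has total mass at most $\theta$ for all $z,z',q$, then (B.3) holds with $c=1-2\theta$.*

*Proof.* We may assume $c>0$. Put $\bar\varphi(z)=\nu_z(\varphi)$. The double integral on the right of (B.3) equals
$$I=\operatorname{Var}_{\nu_z}\varphi+\operatorname{Var}_{\nu_{z'}}\varphi+(\bar\varphi(z)-\bar\varphi(z'))^2.$$
Let $\alpha(z)=\int M(z,z')dz'/\nu_{\rm CV}(z)$. By (B.2) and (B.3),
$$\mathcal E_P(\varphi)\ge c\Big(\int\alpha(z)\operatorname{Var}_{\nu_z}(\varphi)\,\nu_{\rm CV}(z)\,dz+\mathcal E_{P_{\rm CV}}(\bar\varphi)\Big).$$
If $B\subset\{\alpha\le t\}$ has positive mass, testing with $\mathbf 1_B$ gives $\operatorname{Gap}(P_{\rm CV})(1-\nu_{\rm CV}(B))\le t$. The mass of $B$ can be taken arbitrarily small, so $\alpha\ge\operatorname{Gap}(P_{\rm CV})$ almost surely. The law of total variance now gives the first claim.

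For the second claim, (B.1) shows that the two marginals of $|\nu_z\Gamma_{z,z'}-\nu_z\otimes\nu_{z'}|$ are bounded by $\theta\nu_z$ and $\theta\nu_{z'}$. With $t=(\bar\varphi(z)+\bar\varphi(z'))/2$, the two double integrals in (B.3) differ by at most
$$2\theta\big[\nu_z((\varphi-t)^2)+\nu_{z'}((\varphi-t)^2)\big]\le2\theta I.\qquad∎$$

### 2. Geometry of the level sets

Assume (H1)–(H4) for the rest of this appendix. The constants $c,C>0$ may change from line to line and are uniform over $\mathcal Z$.

Fix $z_*\in\mathcal Z$. The flow of $\nabla\xi\,G^{-1}(y-z_*)$ started on $\Sigma(z_*)$ moves $\xi$ along the segment from $z_*$ to $y\in\mathcal Z$. It therefore stays in a compact set up to time one, and defines diffeomorphisms $\chi_y:\Sigma(z_*)\to\Sigma(y)$ that depend smoothly on $y$. By compactness, the following facts hold for $y,y'\in\mathcal Z$ and $q\in\Sigma(y)$.

- **(G1)** The ball of radius $s\le1$ around $q$ has $\sigma_y$-measure at least $cs^n$, and $\operatorname{dist}(q,\Sigma(y'))\le C|y-y'|$.
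- **(G2)** The function $u(y)=\log\int e^{-U}d\sigma_y$ is Lipschitz. The density $\nu_y=e^{-U-u(y)}$ is bounded above and below.
- **(G3)** After decreasing $\delta$, one has $J(q,q')\ge\frac12$ for $|q-q'|<\delta$. If $v\in T_q$ and $|v|+|y-y'|$ is small, the implicit function theorem gives $q'\in\Sigma(y')$ with $\Pi_q(q'-q)=v$ and $|q'-q|\le C(|v|+|y-y'|)$.

We also need a standard non-local Poincaré inequality (compare Ref. [20]).

**Lemma B.2.** *For $h\le1$, $y\in\mathcal Z$ and $g\in L^2(\nu_y)$,*
$$\operatorname{Var}_{\nu_y}g\le Ch^{-n-2}\iint_{|q-q'|\le h}(g(q)-g(q'))^2\,d\sigma_y\,d\sigma_y.$$

*Proof.* In the unit cube of $\mathbb R^n$, cut the segment $[x,x']$ into $N$ equal pieces with endpoints $x_j$. Then $(g(x)-g(x'))^2\le N\sum_j(g(x_j)-g(x_{j+1}))^2$. Each map $(x,x')\mapsto(x_j,x_{j+1})$ has Jacobian $N^{-n}$. Integrating with $N$ of order $1/h$ proves the inequality on the cube.

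Cover $\Sigma(z_*)$ by finitely many bi-Lipschitz images of the open cube. Their overlap graph is connected, so the global variance is at most a constant times the sum of the local variances. The uniformly bi-Lipschitz maps $\chi_y$ transfer the result to $\Sigma(y)$. ∎

### 3. Proof of Theorem II.2(ii)

It suffices to prove that, for all $z,z'\in\mathcal Z$ and $q\in\Sigma(z)$,
$$\Gamma_{z,z'}(q,\cdot)\ge c\,\nu_{z'}.\tag{B.4}$$
Indeed, Lemma B.1 then gives the gap, and (B.2) gives irreducibility when $\rho>0$. If $\nu_{\rm CV}\le w\rho$, then $M(z,z')\ge\nu_{\rm CV}(z)\nu_{\rm CV}(z')/w$. Hence $P(q,\cdot)\ge(c/w)\nu$, which is Doeblin's condition.

Let $m\le K$. Any point of $\Sigma(z_i)$ can be joined to any point of $\Sigma(z_{i+m})$ through the intermediate levels, with steps of length at most $C_1/m$. To see this, apply the maps $\chi_{z_k}$ to equally spaced points on a geodesic of $\Sigma(z_*)$. Choose $K_0$ and $h_0$ so that
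$$C_1^2/K_0\le\delta^2/4,\qquad 2K_0h_0^2\operatorname{osc}U\le\delta^2/4,$$
where the oscillation is taken over $\xi^{-1}(\mathcal Z)$.

Call a path *short* if all its steps have length less than $\delta$. By (H4), short paths pass all checks. Their momenta and their dissipated work are bounded by constants depending on $h$ and $K$.

*Damped case.* By (A.1) and (G3), the density of $(q_1,\dots,q_K)$ relative to $\bigotimes_k\sigma_{z_k}$ is bounded below on short paths. Any two endpoints are joined by a path with steps at most $\delta/2$. This path stays short when each intermediate point moves by less than $\delta/4$. Integrating over these points and using (G1) and (G2) gives (B.4).

*Hamiltonian case.* We use the least action principle, as Refs. [21,22] do for hybrid Monte Carlo, and then pass from surjectivity to a minorization (compare Ref. [23]). Given $q_0$ and $q_K$, minimize
$$\sum_{k=0}^{K-1}\frac{|q_{k+1}-q_k|^2}{2h^2}-\sum_{k=1}^{K-1}U(q_k)$$
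over the compact set of paths with $q_k\in\Sigma(z_k)$. Each step lies in a window of $K_0$ consecutive steps, on which the minimizer is also optimal. Comparison with the connecting path above gives
$$|q_{k+1}-q_k|^2\le C_1^2/K_0+2K_0h^2\operatorname{osc}U<\delta^2.$$
The Euler–Lagrange equations read $\mathfrak p(q_k,q_{k+1})=-\mathfrak p(q_k,q_{k-1})$, that is, $p_k^+=p_k^-$. The minimizer is therefore a short trajectory of the algorithm.

By (H4) and (G3), the map $(q,q')\mapsto(q,\mathfrak p(q,q'))$ on $\{|q-q'|<\delta\}$ is a diffeomorphism onto an open set, and its inverse has bounded derivative. For fixed $q_0$, the momenta $p_0^+$ that produce short trajectories thus form a bounded open set. On this set, the map $p_0^+\mapsto q_K$ has Jacobian at most $C(h,K)$, and we have just shown that it is onto $\Sigma(z')$. By the area formula, the preimage of any Borel set $B$ has Lebesgue measure at least $\sigma_{z'}(B)/C(h,K)$. The Gaussian density and $1\wedge e^{-\mathcal D}$ are bounded below there, which gives (B.4). ∎

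### 4. Proof of Theorem II.2(iii)

In this subsection, constants do not depend on $h$ or $K$, and $h$ is small. Put $L=|\log h|$. The lower bound is trivial when $Kh^2<L^{18}$, so we assume
$$L^{18}h^{-2}\le K\le h^{-3}.$$

Let $\mu_k$ be $\nu_{z_k}(dq)$ times the standard Gaussian law on $T_q$, and let $B_k=\{|p|\le L\}$ on that level. Write $\Psi_k(q,p)=(q',p')$ for the step from $z_k$ to $z_{k+1}$, and define
$$w_k(q,p)=U(q')-U(q)+u(z_{k+1})-u(z_k)+\tfrac12(|p'|^2-|p|^2).$$
With $x_k=(q_k,p_k^+)$, a successful path has $\mathcal D=\sum_{k<K}w_k(x_k)$.

**Lemma B.3.** *On $B_k$ the step succeeds, $|p'-p|\le1$, and $|w_k|\le\varepsilon:=C_2L^5/K$ for a constant $C_2\ge1$. Moreover, $|\mu_k(w_k\mathbf 1_{B_k})|\le2\varepsilon^2$.*

*Proof.* We have $|z_{k+1}-z_k|\le C/K\le Ch^2$. By (G3), there is a solution $q'$ for which $s=q'-q$ satisfies $|s|\le ChL$. By (H4), the solver returns it and the check succeeds. Also $|p'-p|\le C|s|^2/h+Ch\le1$.

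Put $\zeta=\nabla\xi(q)^\top s$ and $\zeta'=\nabla\xi(q')^\top s$. The trapezoidal rule and $h^3\le1/K$ give
$$\zeta+\zeta'=2(z_{k+1}-z_k)+O(|s|^3)=O(L^3/K),\qquad |\zeta|+|\zeta'|=O(h^2L^2).$$
From (II.1),
$$|p'|^2-|p|^2=\frac{|\Pi_{q'}s|^2-|\Pi_qs|^2}{h^2}-s\cdot\big(\Pi_q\nabla U(q)+\Pi_{q'}\nabla U(q')\big)+O(h^2|s|).$$
The numerator of the first term is
$$\zeta^\top G^{-1}(q)\zeta-\zeta'^\top G^{-1}(q')\zeta'=(\zeta-\zeta')^\top G^{-1}(q)(\zeta+\zeta')+O(|s||\zeta'|^2)=O(h^2L^5/K).$$
With $v=G^{-1}\nabla\xi^\top\nabla U$, the scalar product in the second term is
$$s\cdot(\nabla U(q)+\nabla U(q'))-(\zeta+\zeta')\cdot v(q)+O(|s||\zeta'|)=2(U(q')-U(q))+O(L^3/K).$$
Together with (G2), this proves $|w_k|\le\varepsilon$.

By Lemma A.1, $\mu_k(e^{-w_k}\mathbf 1_{B_k})=\mu_{k+1}(\Psi_kB_k)$. The first part of the proof, applied to the reverse step, shows that $\Psi_kB_k$ contains $\{|p'|\le L-1\}$. By Gaussian tail bounds, both $\mu_k(B_k)$ and $\mu_{k+1}(\Psi_kB_k)$ lie in $[1-h^{10},1]$. Since $|e^{-t}-1+t|\le t^2$ for $|t|\le1$, we obtain $|\mu_k(w_k\mathbf 1_{B_k})|\le\varepsilon^2+h^{10}\le2\varepsilon^2$. ∎

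We now kill the process $(x_k)$ the first time that $x_k\notin B_k$, and set all functions to zero from then on. If $x_k\in B_k$, then $|p_{k+1}^+|\le a(L+1)+|\mathcal G_{k+1}|$. The probability of killing is therefore at most $h^{10}$ per step, and at most $2h^7$ overall.

**Lemma B.4.** *There is $m=\lceil CL^2h^{-2}\rceil\le K$ such that, for $k+m\le K$, $x\in B_k$ and bounded $\varphi$,*
$$\big|\mathbb E[\varphi(x_{k+m})\mid x_k=x]-\mu_{k+m}(\varphi)\big|\le Cm\varepsilon\|\varphi\|_\infty.$$

*Proof.* We compare the process with an auxiliary chain that transports the measures $\mu_k$ exactly.

*The auxiliary chain.* Consider the sub-Markov kernel that sends $x$ to $\Psi_k(x)$ with probability $\mathbf 1_{B_k}(x)(1\wedge e^{-w_k(x)})$. By Lemma A.1, it maps $\mu_k$ to a measure $\mu'\le\mu_{k+1}$. Redistribute the lost mass proportionally to $\mu_{k+1}-\mu'$. This gives a Markov kernel $R_k$ with $\mu_kR_k=\mu_{k+1}$.

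Let $O$ be the thermostat kernel, which preserves every $\mu_k$. The auxiliary chain has transitions $R_kO$. From a point of $B_k$, it can be coupled to the killed process so that the next states differ with probability at most $\varepsilon+h^{10}\le2\varepsilon$.

*Contraction of the positions.* All norms are those of $L^2(\mu_j)$ for the appropriate $j$. Let $\mathsf E$ denote averaging over the momentum, and put
$$N(\varphi)^2=\|\varphi\|^2-\|\mathsf ER_k\varphi\|^2.$$
Since $\mathsf ER_k$ is a contraction, $N$ is a seminorm bounded by the norm.

Let $g$ be a centered function of the position on $\Sigma(z_{k+1})$. Then
$$N(g)^2=\int\operatorname{Var}(g(q')\mid q)\,\nu_{z_k}(dq),$$
where $q'$ is generated by $R_k$ from $q$ and a standard Gaussian momentum. If $|q'-q|\le3h$, then $|\mathfrak p(q,q')|\le4$. By (A.1) and (G3), the conditional law of $q'$ therefore dominates $ch^{-n}\mathbf 1_{|q'-q|\le3h}\,\sigma_{z_{k+1}}$.

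If $q',q''\in\Sigma(z_{k+1})$ and $|q'-q''|\le h$, then by (G1) the points $q\in\Sigma(z_k)$ within $3h$ of both have measure at least $ch^n$. Writing the conditional variance as a double integral and using Lemma B.2, we get
$$N(g)^2\ge ch^{-n}\iint_{|q'-q''|\le h}(g(q')-g(q''))^2\,d\sigma_{z_{k+1}}d\sigma_{z_{k+1}}\ge ch^2\|g\|^2.\tag{B.5}$$

*Contraction in phase space.* As in $L^2$ hypocoercivity [24], we separate the momentum average from the rest. Expanding in Hermite polynomials along the eigenvectors of $A(q)$ gives
$$\|\varphi\|^2-\|O\varphi\|^2\ge(1-a^2)\|\varphi-\mathsf E\varphi\|^2.$$
Let $\varphi\in L^2(\mu_{k+1})$ be centered, and put $g=\mathsf E\varphi$. Apply the last inequality to $\varphi$ and to $R_kO\varphi$, and use that $R_k$ is a contraction. This yields
$$\|\varphi\|^2-\|OR_kO\varphi\|^2\ge(1-a^2)\big(\|\varphi-g\|^2+N(O\varphi)^2\big).$$
Since $Og=g$, we have $N(g)\le N(O\varphi)+\|\varphi-g\|$. The right-hand side is thus at least $\frac13(1-a^2)(\|\varphi-g\|^2+N(g)^2)$. With (B.5),
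$$\|OR_kO\varphi\|^2\le(1-ch^2)\|\varphi\|^2.\tag{B.6}$$
Every two steps of the auxiliary chain therefore contract the squared norm of centered functions by this factor.

*A fixed starting point.* Start the killed process from $x_k=x$. The momentum $p_{k+1}^+$ has a bounded density, so by (A.1) the position $q_{k+2}$ has density at most $Ch^{-n}$. The conditional density of $p_{k+2}^+$ is bounded too. The law of $x_{k+2}$ on $B_{k+2}$ thus has density at most $Ch^{-n}e^{L^2/2}\le e^{L^2}$ relative to $\mu_{k+2}$. Its mass is at least $1-2h^{10}$.

Couple the remaining $m-2$ steps to the auxiliary chain and apply (B.6). The error in the lemma is then at most
$$C\big(m\varepsilon+h^{10}+e^{L^2}(1-ch^2)^{(m-3)/4}\big)\|\varphi\|_\infty.$$
This is at most $Cm\varepsilon\|\varphi\|_\infty$ when the constant in $m$ is large enough. Finally, $m\le K$ because $Kh^2\ge L^{18}$. ∎

We can now finish the proof. Fix any $q_0\in\Sigma(z)$, and let $X_k=w_k(x_k)$ along the killed process, so that $|X_k|\le\varepsilon$. For $j\ge m$, Lemmas B.3 and B.4 give
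$$\big|\mathbb E[X_j\mid x_0,\dots,x_{j-m}]\big|\le Cm\varepsilon^2.$$
Separating the pairs $(i,j)$ with $|i-j|<m$ from the others,
$$\mathbb E\Big(\sum_{k<K}X_k\Big)^2\le2Km\varepsilon^2+CK^2m\varepsilon^3\le\frac{CL^{17}}{Kh^2}.$$
Since $1-(1\wedge e^{-t})\le|t|$ and killing has probability at most $2h^7$,
$$\mathbb E\big[1-(1\wedge e^{-\mathcal D})\big]\le\frac{CL^9}{\sqrt{Kh^2}}.$$

Lemma B.4 with $k=K-m$ also shows that the law of $q_K$ is within $Cm\varepsilon\le CL^7/(Kh^2)$ of $\nu_{z'}$ in total variation. Hence $|\Gamma_{z,z'}(q_0,\cdot)-\nu_{z'}|$ has mass at most $CL^9/\sqrt{Kh^2}$, uniformly in $z$, $z'$ and $q_0$. Lemma B.1 concludes the proof. ∎

## Appendix C: Proof of the bound on the cost of friction

We write the displacement as a difference of forward and backward noises, in the spirit of Lyons and Zheng [25].

Since $e\in T_q$ for all $q$, equation (II.1) gives the exact identity
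$$\psi(q_{k+1})-\psi(q_k)=\tfrac h2\,e\cdot(p_k^++p_{k+1}^-).$$
Define
$$Y(\omega)=e\cdot\Big(p_0^++\sum_{k=1}^{K-1}\frac{p_k^+-ap_k^-}{1-a}\Big).$$
Then
$$Y(\omega)-Y(\Theta\omega)=e\cdot\Big(p_0^++p_K^-+\sum_{k=1}^{K-1}(p_k^++p_k^-)\Big)=\frac2h\big(\psi(q_K)-\psi(q_0)\big).$$

Put $\kappa=\frac{1+a}{1-a}=\frac{1+\alpha_1^2}{2\alpha_1}\ge1$. On successful paths, $Y$ equals $e\cdot(\mathcal G_0+\sqrt\kappa\sum_{k=1}^{K-1}\mathcal G_k)$. Given $(z,z')$, the latter variable is centered with variance at most $\kappa K$. Hence $\int Y^2d\mathbf A\le\kappa\overline K$. By the invariance of $\mathbf A$ under reversal, the same bound holds for $Y\circ\Theta$. Therefore
$$\mathcal E_P(\psi)=\frac{h^2}{8}\int(Y-Y\circ\Theta)^2\,d\mathbf A\le\frac{h^2}{2}\,\kappa\overline K.\tag{C.1}$$
Using $\psi$ as a test function in the definition of the gap proves Theorem II.3. ∎

## Appendix D: Proofs for the Gaussian tunnel

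### 1. The proposal

Work in an eigenbasis of $\mathsf C$. In this subsection we consider one coordinate, with frequency $\omega$. Let $\mathsf m_k$ be that coordinate of $\mathsf m(z_k)$, extended as a constant for $k\le0$ and for $k\ge K$, and put $y_k=x_k-\mathsf m_k$. Define $\tau=h^2\omega^2/4$, and define $\theta\in(0,\pi/3]$ by $h\omega=2\sin(\theta/2)$.

With $\partial$ the forward difference, the Verlet scheme reads
$$y_1=y_0\cos\theta+hp_0^+-\partial^2\mathsf m_{-1},\qquad y_{k+1}=2y_k\cos\theta-y_{k-1}-\partial^2\mathsf m_{k-1}.$$
Solving this recursion and using $\sin\theta=h\omega\sqrt{1-\tau}$, we find
$$y_K=y_0\cos K\theta+\frac{\sin K\theta}{\omega\sqrt{1-\tau}}\,p_0^++\beta,\qquad \beta=-\sum_{k\in\mathbb Z}\partial^2\mathsf m_{k-1}\frac{\sin(K-k)\theta}{\sin\theta}.\tag{D.1}$$

The next lemma is a discrete, quantitative form of adiabatic invariance to all orders [26]. The functions $f_r$ are the classical cutoffs obtained by convolving boxes [27].

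**Lemma D.1.** *With the choices (III.1), $\sqrt{1-\tau}\,|\beta|\le h_*/(32n^{3/2})$.*

*Proof.* Let $\gamma(s)$ be the relevant coordinate of $\mathsf m(z+f_r(s)(z'-z))$, so that $\mathsf m_k=\gamma(k/K)$. Since $|1-e^{i\theta}|=h\omega$, repeated summation by parts gives
$$\sqrt{1-\tau}\,|\beta|\le\frac1{h\omega}\Big|\sum_k\partial^2\mathsf m_ke^{ik\theta}\Big|\le(h\omega)^{1-r}\sum_k|\partial^r\mathsf m_k|\le(Kh\omega)^{1-r}\int_0^1|\gamma^{(r)}|.$$
The last step uses $\partial^r\mathsf m_k=K^{-r}\int_{[0,1]^r}\gamma^{(r)}\big((k+t_1+\dots+t_r)/K\big)\,dt$.

The derivative $f_r'$ is the $r$-fold convolution of $r\mathbf 1_{[0,1/r]}$. Hence $f_r^{(r-1)}$ is Lipschitz, and $\|f_r^{(j)}\|_\infty\le(2r)^j$ for $1\le j\le r$. By Faà di Bruno's formula, $|\gamma^{(r)}|/r!$ is bounded almost everywhere by the coefficient of $t^r$ in
$$D\sum_{j\ge1}\Lambda^j(e^{2rt}-1)^j.$$
This series has non-negative coefficients and is at most $D$ at $t=1/(8r\Lambda)$. Thus $|\gamma^{(r)}|\le D(8r^2\Lambda)^r$.

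Finally, $Kh\omega\ge64r^2\Lambda$ and $r^2\le4^{r-1}$, so that
$$\sqrt{1-\tau}\,|\beta|\le64D\Lambda r^28^{-r}\le16D\Lambda2^{-r}\le\frac{h_*}{32n^{3/2}}.\qquad∎$$

### 2. Proof of Theorem III.1

*Resonances.* Let $\phi_i=K\theta_i$. Since $\omega_i\le d\theta_i/dh\le2\omega_i/\sqrt3$, the phase $\phi_i$ has density at most $2/(Kh_*\omega_i)$ on an interval of length at most $Kh_*\omega_i/\sqrt3$. For $t\le1$, the set $\{|\sin|\le t\}$ has measure at most $\pi t$ in each interval of length $\pi$. Therefore
$$\mathbb P(|\sin\phi_i|\le t)\le t\Big(\frac2{\sqrt3}+\frac{2\pi}{Kh_*\omega_i}\Big)\le2t.$$
The event $\mathcal H=\{\min_i|\sin\phi_i|\ge1/(8n)\}$ has probability at least $3/4$. For each $i$, it follows that
$$\mathbb P\big(\mathcal H,\ |\sin\phi_i|\ge\tfrac14\big)\ge\tfrac14.\tag{D.2}$$

*A pointwise bound.* Fix $h\in\mathcal H$ and put $s_i^2=\sin^2\phi_i/\omega_i^2$. Let $\mathsf Q_h$ be the Mehler kernel, which draws independently $y_i'\sim\mathcal N(y_i\cos\phi_i,s_i^2)$. It is reversible for $\mathcal N(0,\mathsf C)$. Let $\mathsf M_h$ be the corresponding symmetric joint law of $(y,y')$.

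Minimizing a quadratic function shows that the density of $\mathcal N(\beta,s^2/(1-\tau))$ relative to $\mathcal N(0,s^2)$ is everywhere at least
$$\sqrt{1-\tau}\,\exp\Big(-\frac{(1-\tau)\beta^2}{2\tau s^2}\Big).$$
We have $\sum_i\tau_i\le\frac14$. By Lemma D.1 and $h\ge h_*/2$,
$$\sum_i\frac{(1-\tau_i)\beta_i^2}{2\tau_is_i^2}=\sum_i\frac{2(1-\tau_i)\beta_i^2}{h^2\sin^2\phi_i}\le\frac12.$$
Since $\sqrt{3/4}\,e^{-1/2}>\frac12$, the proposal (D.1) dominates $\frac12\mathsf Q_h$. The same holds for the proposal from $z'$ to $z$.

On $\mathcal H$, equation (D.1) shows that the endpoints determine $p_0^+$, and hence the whole path. By Lemma A.2, $e^{-\mathcal D}$ is then the ratio of the backward to the forward joint density of the endpoints. Consequently, for this value of $h$, the measure $\nu_z\Gamma_{z,z'}$ has the minimum of these two densities as its density. It therefore dominates $\frac12\mathsf M_h$.

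*Dirichlet forms.* Expand $y\mapsto\varphi(z,\mathsf m(z)+y)$ and $y\mapsto\varphi(z',\mathsf m(z')+y)$ in the orthonormal Hermite basis of $\mathcal N(0,\mathsf C)$. Call the coefficients $u_{\mathbf j}$ and $v_{\mathbf j}$, with $\mathbf j\in\mathbb N^n$. The eigenvalues of $\mathsf Q_h$ in this basis are $c_{\mathbf j}=\prod_i\cos^{j_i}\phi_i$, so
$$\int(\varphi(q)-\varphi(q'))^2d\mathsf M_h\ge(u_0-v_0)^2+\sum_{\mathbf j\ne0}(1-|c_{\mathbf j}|)(u_{\mathbf j}^2+v_{\mathbf j}^2).$$
Under $\nu_z\otimes\nu_{z'}$, the same integral equals $(u_0-v_0)^2+\sum_{\mathbf j\ne0}(u_{\mathbf j}^2+v_{\mathbf j}^2)$.

If $j_i\ge1$, then $1-|c_{\mathbf j}|\ge\frac12\sin^2\phi_i$. By (D.2), $\mathbb E[\mathbf 1_{\mathcal H}(1-|c_{\mathbf j}|)]\ge\frac1{128}$ for every $\mathbf j\ne0$. After averaging over $h$, inequality (B.3) holds with $c=\frac1{256}$. Inequality (B.2) is also preserved by averaging, and Lemma B.1 does not use (H1)–(H4). This concludes the proof. ∎

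### 3. Proof of Corollary III.2

*Upper bound.* Take $D=b\sqrt n/2$ and $\lambda=b/\pi$. We have $h_*^{-1}\le2\sqrt n$ and $\omega_1\ge\frac15$, and $\mathbb E\Lambda^2$ is bounded uniformly in $b\ge10$. Hence (III.1) gives $\overline K=O(\sqrt d\log^2(bd))$. Since $\nu_{\rm CV}\le\frac75\rho$, we have $P_{\rm CV}(z,\cdot)\ge\frac57\nu_{\rm CV}$, and so $\operatorname{Gap}(P_{\rm CV})\ge\frac57$. Theorem III.1 gives the claim.

*Lower bound.* Take $e=n^{-1/2}(0,1,\dots,1)$, identified with its $x$-component, and put $g=e\cdot\mathsf m(z)$. Then
$$\psi-g=e\cdot\big(\mathrm{Id}-\tfrac{h^2}4\mathsf C^{-1}\big)(x-\mathsf m(z))$$
is independent of $z$. The two mixture components give $\cos(\pi z/b)$ the means $\pm e^{-\pi^2/(2b^2)}$. Keeping only the variance between the components,
$$\operatorname{Var}_\nu\psi\ge\operatorname{Var}_\nu g\ge\frac{nb^2}4\cdot0.84\,e^{-\pi^2/b^2}\ge\frac{3nb^2}{16}.$$
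Theorem II.3 now gives the bound for fixed $h$.

For $h\le1$, we have $\operatorname{Var}_\nu(\psi-g)\le25$. Every Dirichlet form is at most twice the variance, so (C.1) yields
$$\mathcal E_P(g)\le2\mathcal E_P(\psi)+2\mathcal E_P(\psi-g)\le\kappa\overline K+100\le101\,\kappa\overline K.$$
The function $g$ does not depend on $h$, so this bound can be averaged over a random time step. Since $\kappa\le1/\alpha_1$, we obtain $\mathcal C\ge3\alpha_1nb^2/1616\ge\alpha_1nb^2/600$. ∎
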